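# Formation Tracking with Rigidity Maintenance from Every Rigid Start: Four or More Range-Limited Agents with Two Adjacent Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a heterogeneous team of point robots with limited sensing range can reach a moving formation without ever losing bearing rigidity. The team has two constant-velocity leaders within range of each other. In every dimension $d\ge2$, every rigid target can be reached from every rigid initial configuration, except when a single planar follower would have to cross the line through the leaders. For fully actuated second-order followers with bounded disturbances, this is achieved by an always feasible quadratic program with one Control Barrier Function (CBF) constraint per follower. The followers know the leader velocity, measure relative positions and velocities, and share an orientation, a clock and a lower bound on the initial and target margins. They exchange no messages. The rigidity eigenvalue and all inter-agent distances obey explicit polynomial lower bounds for all time.

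## 1 Introduction

Robot teams that operate without global positioning must coordinate through measurements between neighbors. Bearings and leader positions determine the followers' positions exactly when the follower block of the bearing Laplacian is nonsingular [1, 2]. Under a limited sensing range, this rigidity property can fail in two ways: a link can break, or the agents can enter a singular configuration.

Eigenvalue-based controllers [3, 4, 5] use communication to preserve rigidity while the graph changes, but they do not guarantee arrival at a prescribed formation. Saharsh and Jagtap [6], building on [7], combine rigidity maintenance and formation tracking in a quadratic program (QP) with a single CBF-like constraint. Their main result [6, Theorem 3] is planar and keeps each follower in range of, and non-collinear with, two fixed reference neighbors. It assumes access to the neighbors' inputs and imposes conditions along the closed-loop trajectory. Two-reference structures also underlie the rigidity acquisition scheme of [8] and the bearing-only design of Song, Liu and Feng [9]. The latter is global on a fixed graph, but may cross singular configurations before a prescribed time.

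Fixed references have an inherent limitation. In the plane, they fix the side of its reference line on which each follower lies, so only one of $2^{n-2}$ initial side patterns is compatible with the target. Moreover, some rigid sensing graphs have no such references at all (Section 5).

This paper improves [6, Theorem 3] by letting the links that certify rigidity change during the motion. Our main contributions, for $n$ agents with two constant-velocity leaders in range of each other, are as follows.

1. The set of rigid configurations in $\mathbb R^d$ is path connected unless $(d,n)=(2,3)$, where it has two components (Theorem 3). No genericity or graph structure is assumed.
2. Under the model of Section 2, a single-constraint QP solves every solvable instance, for arbitrary initial velocities and bounded disturbances (Theorem 4). If the initial and target configurations have a known margin $\varepsilon$, the rigidity eigenvalue never falls below $(\varepsilon/16n)^{21}$ and no collision occurs. Neither neighbor inputs nor assumptions on the trajectory are needed.

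With more leaders on prescribed trajectories, a rigid target can be unreachable. The same QP, with references planned offline, then still solves every solvable instance (Corollary 2).

Several ingredients are classical. Affine invariance of rigidity and sliding the vertices of a cone along rays come from rigidity theory [10, 11]. Gathering before forming a pattern is familiar for robots with limited visibility [12], and separating projections onto a line is standard in motion planning [13]. Our barrier is a robust CBF [14, 15] for a shrinking funnel [16]. The new step is that flattening a range-limited network creates a cone at each leader. The rest of the network can then be contracted through these cones, with the leaders fixed and rigidity preserved.

## 2 Problem Formulation

*Notations.* For indexed vectors, $z_{ij}:=z_j-z_i$. An undirected link is written $ij$. The smallest eigenvalue of a symmetric matrix is $\mu_{\min}$. The exterior product carries its Euclidean norm, so $\|a\wedge b\|^2=\|a\|^2\|b\|^2-\langle a,b\rangle^2$.

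### 2.1 System Description

Consider $n\ge3$ point agents in $\mathbb R^d$, $d\ge2$, with a common orientation. They are divided into leaders $\mathcal V_L\ni1$ and a nonempty set of followers $\mathcal V_F$. The leaders move with a common constant velocity $v_l$. Follower $i$ obeys

$$\dot p_i=v_i,\qquad \dot v_i=f_i(v_i)+h_i(v_i)u_i+w_i(t).\tag{1}$$

The maps $f_i$ and $h_i$ are locally Lipschitz, and $h_i(v_i)\in\mathbb R^{d\times d}$ is invertible. The disturbance $w_i$ is measurable with $\|w_i\|\le\bar w$. Solutions are understood in the Carathéodory sense. The model of [6] has $d=2$ and $\bar w=0$.

We use the moving coordinates $z_i:=p_i-p_1$, in which the leaders are at rest. A *configuration* is a tuple $z=(z_1,\dots,z_n)$ with the leaders at their given places. Its separation is $\Delta(z):=\min_{i\ne j}\|z_{ij}\|$. Two configurations are *$\omega$-close* if $\max_i\|z_i-z_i'\|\le\omega$.

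### 2.2 Graph-based Sensing Framework

The unit of length is the sensing range, so the sensed links are $\mathcal E(z):=\{ij:\|z_{ij}\|<1\}$. We use a strict inequality because the initial velocity can instantly break a link of length exactly one.

Suppose $\Delta(z)>0$, and let $g_{ij}:=z_{ij}/\|z_{ij}\|$ be the bearings. The bearing Laplacian of a link set $\mathcal E$ is the symmetric matrix defined by

$$\xi^\top\mathcal B(\mathcal E,z)\xi=\sum_{ij\in\mathcal E}\|(I-g_{ij}g_{ij}^\top)\xi_{ij}\|^2=\sum_{ij\in\mathcal E}\frac{\|z_{ij}\wedge\xi_{ij}\|^2}{\|z_{ij}\|^2}.\tag{2}$$

Its follower block $\mathcal B_{ff}(\mathcal E,z)$ is the restriction of this form to vectors $\xi$ that vanish at the leaders. Adding links cannot decrease $\mu_{\min}(\mathcal B_{ff})$. If $\mathcal B_{ff}\succ0$, every follower has a path to a leader, since translating a component without leaders would give a null vector.

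### 2.3 Problem Formulation

**Definition 1 (Rigid configuration).** A configuration $z$ is *rigid* if $\Delta(z)>0$ and $\det\mathcal B_{ff}(\mathcal E(z),z)\ne0$. The set of rigid configurations is denoted by $\mathcal R$.

The set $\mathcal R$ is open, because sensed links persist under small perturbations. A rigid target $z^*$ is determined by its bearings and the leader positions [2], so it may equally be specified by desired bearings.

**Problem 1.** Given $z(0),z^*\in\mathcal R$ and arbitrary initial follower velocities, design inputs such that $z(t)\in\mathcal R$ for all $t\ge0$ and $z(t)\to z^*$.

**Assumption 1.** The leaders are $\mathcal V_L=\{1,2\}$, and $L:=\|z_2\|\in(0,1)$.

For two leaders, this is the requirement in [6, Assumption 1] that the leader subgraph be rigid. Under Assumption 1, we write $z_i=(x_i,y_i)\in\mathbb R\times\mathbb R^{d-1}$, with $z_1=(0,0)$ and $z_2=(L,0)$. The *height* of $z$ is $H(z):=\max_i\|y_i\|$. A pair $z,z'$ is *exceptional* if $d=2$, $n=3$ and $y_3y_3'<0$.

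**Definition 2 ($\varepsilon$-rigid configuration).** For $\varepsilon>0$, let $\mathcal E_\varepsilon(z):=\{ij:\|z_{ij}\|\le1-\varepsilon\}$. A configuration $z$ is *$\varepsilon$-rigid* if

$$\Delta(z)\ge\varepsilon,\qquad L\le1-\varepsilon,\qquad\mu_{\min}\big(\mathcal B_{ff}(\mathcal E_\varepsilon(z),z)\big)\ge\varepsilon.$$

Under Assumption 1, every rigid configuration is $\varepsilon$-rigid for all sufficiently small $\varepsilon$.

**Assumption 2.** Each follower $i$ measures its own velocity, and the identity, $z_{ij}$ and $v_{ij}$ of each agent $j$ in range. It knows its index, $f_i$, $h_i$, $\bar w$, $v_l$, $z_2$, $n$, and the target positions of itself and its neighbors in $\mathcal E(z^*)$. The followers share a clock and two design constants $\varepsilon$ and $T$.

### 2.4 Funnel Control Barrier Function

Let $\sigma\in\mathbb R^d$ evolve as $\dot\sigma=F+Gu+w$, where $G$ is invertible and $\|w\|\le\bar w$. For $\gamma>0$ and $\rho_0>\|\sigma(t_0)\|$, define

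$$\rho:=\rho_0e^{-\gamma(t-t_0)},\qquad b:=\rho^2-\|\sigma\|^2,\qquad\alpha:=4\gamma+\bar w/\rho,$$

$$K_f:=\alpha b-2\gamma\rho^2-2\sigma^\top F-2\bar w\|\sigma\|,\qquad K_h:=-2G^\top\sigma.$$

**Theorem 1.** *The program*

$$u=\arg\min_{q\in\mathbb R^d}\tfrac12q^\top q\quad\text{s.t.}\quad K_f+K_h^\top q\ge0\tag{3}$$

*is always feasible, and its solution is locally Lipschitz in $(t,\sigma,F,G)$. Along every closed-loop solution, for $t\ge t_0$,*

$$\|\sigma\|<\rho,\qquad\|u\|\le\|G^{-1}\|\big(\|F\|+\gamma\rho_0+\bar w\big).\tag{4}$$

*Proof.* If $\sigma\ne0$, then $K_h\ne0$ and $u=\max\{0,-K_f\}K_h/\|K_h\|^2$. If $\sigma=0$, then $K_f=2\gamma\rho^2+\bar w\rho>0$, so $u=0$ nearby. This proves feasibility and regularity.

The constraint gives $\dot b\ge-\alpha b$ almost everywhere. Since $b(t_0)>0$, the function $b$ stays positive. Finally, $q_0:=-G^{-1}\big(F+(\gamma+\bar w/\rho)\sigma\big)$ satisfies

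$$K_f+K_h^\top q_0=2\gamma b+\bar w(\rho-\|\sigma\|)^2/\rho\ge0.$$

Hence $\|u\|\le\|q_0\|$, which gives (4). ∎

## 3 Subproblem Formulation

We reduce Problem 1 to tracking a reference motion that is rigid with a margin. Fix a tolerance $\omega>0$ and a time scale $\tau>0$. A *stage* consists of:

- an interval $\Omega=[t_0,t_1)$, with $t_1\le\infty$;
- a link set $\mathcal M$ in which every follower has a path to a leader;
- a continuous, piecewise $C^1$ path of configurations $r(t)$ with $\|\dot r_i\|\le3n/\tau$.

Let $\mathcal M_i$ be the set of neighbors of $i$ in $\mathcal M$, and put $\kappa:=12n^4/(\omega\tau)$. Follower $i$ defines

$$\sigma_i:=v_i-v_l-\kappa\sum_{j\in\mathcal M_i}(z_{ij}-r_{ij}),\qquad\rho_{i0}:=\|\sigma_i(t_0)\|+\frac\omega\tau,\qquad\gamma_i:=\frac{4n\rho_{i0}}\omega.\tag{5}$$

**Subproblem 1.** Keep $\|\sigma_i(t)\|<\rho_i(t):=\rho_{i0}e^{-\gamma_i(t-t_0)}$ on $\Omega$.

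By Theorem 1, follower $i$ solves Subproblem 1 by applying (3) with the data (5) and

$$F=f_i(v_i)-\kappa\sum_{j\in\mathcal M_i}(v_{ij}-\dot r_{ij}),\qquad G=h_i(v_i).\tag{6}$$

No neighbor input appears in these expressions. Let $e$ be the stacked vector of follower errors $e_i:=z_i-r_i$.

**Theorem 2.** *Consider a stage, with any number of leaders, and regard the measurements on $\mathcal M$ as available. Under (3), (5) and (6), there is a unique solution on $\Omega$. Its velocities and inputs are bounded, and*

$$\|e(t)\|\le\|e(t_0)\|+\omega/2.\tag{7}$$

*If $t_1=\infty$ and $r$ is eventually constant, then $e$ and all $v_i-v_l$ tend to zero exponentially.*

*Proof.* Local existence and uniqueness follow from Theorem 1. Put $e_j=0$ at the leaders, and define the symmetric matrix $\mathcal L$ by $e^\top\mathcal Le=\sum_{ij\in\mathcal M}\|e_{ij}\|^2$. The Cauchy–Schwarz inequality along a path to a leader gives $\|e_i\|^2\le n\,e^\top\mathcal Le$. Thus $\mathcal L\succeq n^{-2}I$. With $\sigma$ and $\dot r$ stacked over the followers, (5) reads

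$$\dot e=-\kappa\mathcal Le+\sigma-\dot r.$$

Since $\|\sigma_i\|<\rho_i$ and $\|\dot r\|\le3n^2/\tau$, variation of constants yields

$$\|e(t)\|\le\|e(t_0)\|+\sum_i\frac{\rho_{i0}}{\gamma_i}+\frac{n^2}\kappa\cdot\frac{3n^2}\tau\le\|e(t_0)\|+\frac\omega4+\frac\omega4.$$

The relative velocities $v_i-v_l=\sigma_i-\kappa(\mathcal Le)_i$ are therefore bounded. So the solution exists on all of $\Omega$, and (4) bounds the inputs. Once $\dot r=0$, the error obeys an exponentially stable linear equation with an exponentially decaying input. This proves the last claim. ∎

For the rest of this section and in Section 4, Assumption 1 holds and $0<\varepsilon\le L\le1-\varepsilon$. We set

$$\eta:=\varepsilon/16,\qquad\delta:=\eta/n,\qquad\omega:=\delta^{10}.\tag{8}$$

Then $\eta\le1/32$, $\delta\le1/96$ and $L\ge\varepsilon\ge48\delta$.

A *test vector* is a tuple $\xi\in(\mathbb R^d)^n$ with $\xi_1=\xi_2=0$ and $\max_i\|\xi_i\|=1$. We measure rigidity by

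$$m(\mathcal E,z):=\min_{\xi\text{ test vector}}\ \max_{ij\in\mathcal E}\|z_{ij}\wedge\xi_{ij}\|.$$

**Lemma 1.** *The following statements hold.*

*(a) If $\Delta(z)>0$ and all links of $\mathcal E$ have length at most one, then*
$$m(\mathcal E,z)^2/n\le\mu_{\min}(\mathcal B_{ff}(\mathcal E,z))\le n^2m(\mathcal E,z)^2/\Delta(z)^2.$$

*(b) If $z$ and $z'$ are $\omega$-close, then $m(\mathcal E,z')\ge m(\mathcal E,z)-4\omega$.*

*(c) $m(\mathcal E,z)\le2H(z)$.*

*Proof.* Part (a) follows from (2), since $1\le\|\xi\|^2\le n$ for test vectors and $|\mathcal E|\le n^2$. Part (b) follows from $\|(z'_{ij}-z_{ij})\wedge\xi_{ij}\|\le2\omega\cdot2$. For (c), take $\xi_3=(1,0)$ and all other entries zero. Each nonzero term then has norm $\|y_{3j}\|\le2H(z)$. ∎

**Definition 3 (Certificate).** A pair $(\mathcal E,r)$ is a *certificate* if every link of $\mathcal E$ has length at most $1-\eta$ in $r$, $\Delta(r)\ge16\delta^5$, and $m(\mathcal E,r)\ge8\omega$.

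**Lemma 2.** *If $(\mathcal E,r)$ is a certificate and $z$ is $\omega$-close to $r$, then*

$$\mathcal E\subseteq\mathcal E(z),\qquad\Delta(z)\ge\delta^5,\qquad\mu_{\min}\big(\mathcal B_{ff}(\mathcal E(z),z)\big)\ge\delta^{21}.$$

*Proof.* Distances change by at most $2\omega$, which gives the first two claims. By Lemma 1(b), $m(\mathcal E,z)\ge4\omega$. By Lemma 1(a), the eigenvalue is at least $16\delta^{20}/n\ge\delta^{21}$. ∎

It remains to construct a path of certificates that the followers can compute locally.

## 4 CBF-based Rigidity Maintenance and Formation Tracking

The reference first flattens the team toward the line through the leaders. It then retracts both ends until all agents sense one another, and rearranges the agents. Finally, it reverses the retraction and the flattening of the target. Maps of $\mathbb R^d$ act on configurations agent by agent.

### 4.1 Determination of the Flattening Reference

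For $\theta\in[\delta,1]$, let $A_\theta(x,y):=(x,\theta y)$. This map fixes both leaders.

**Definition 4 (Flat pair).** A pair $(\mathcal E,z)$ is *flat* if its links have length at most $1-15\eta$ and

$$-n\le x_i\le L+n,\qquad\|y_i\|\le\eta\qquad\text{for all }i,$$

$$\Delta(z)\ge45\delta^2,\qquad H(z)\ge380\delta^3,\qquad m(\mathcal E,z)\ge750\delta^4.$$

**Lemma 3 (Flattening).** *Let $z$ be $\varepsilon$-rigid and $\mathcal E=\mathcal E_\varepsilon(z)$. Then $(\mathcal E,A_\theta z)$ is a certificate for every $\theta\in[\delta,1]$. Moreover, $(\mathcal E,z')$ is flat whenever $z'$ is $\omega$-close to $A_\delta z$.*

*Proof.* Lemma 1(a) gives $m(\mathcal E,z)\ge\varepsilon^2/n=256n\delta^2\ge768\delta^2$. Lemma 1(c) then gives $H(z)\ge384\delta^2$. Each follower has a path of at most $n-2$ links to a leader, so $\|y_i\|\le n-2$ and $-(n-2)\le x_i\le L+n-2$.

The map induced by $A_\theta$ on exterior products is diagonal, with entries $\theta$ or $\theta^2$. Given a test vector $\xi'$, put $\xi=A_\theta^{-1}\xi'$. Then $\max_i\|\xi_i\|\ge1$ and

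$$\|A_\theta z_{ij}\wedge\xi'_{ij}\|\ge\theta^2\|z_{ij}\wedge\xi_{ij}\|.$$

Hence $m(\mathcal E,A_\theta z)\ge768\delta^4$. Also $\Delta(A_\theta z)\ge48\delta^2$ and $H(A_\theta z)\ge384\delta^3$, and the links have length at most $1-16\eta$. This proves the first claim.

At $\theta=\delta$, all transverse coordinates have norm at most $\eta-2\delta$. Passing to an $\omega$-close configuration changes each of these bounds by at most $4\omega$, which proves the second claim. ∎

### 4.2 Determination of the Retraction Reference

Scaling the whole team would move a leader. The next lemma allows different agents to be scaled by different factors. It is a local, quantitative form of sliding in a cone [10], in which only some agents need to be adjacent to the apex.

**Lemma 4 (Sliding about a leader).** *Let $a$ be a leader and $0<s\le1$. Choose factors $s_i\in[s,1]$, equal to one at the other leader, and put $z_i':=z_a+s_i(z_i-z_a)$. Let $\mathcal E\subseteq\mathcal E'$. Suppose that whenever $ij\in\mathcal E$ and $s_i\ne s_j$, each of $i,j$ either equals $a$ or is joined to $a$ in $\mathcal E'$. Then*

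$$m(\mathcal E',z')\ge\frac{s^2}5\,m(\mathcal E,z).$$

*Proof.* Translate so that $z_a=0$. Let $\xi'$ be a test vector and $M:=\max_{ij\in\mathcal E'}\|z'_{ij}\wedge\xi'_{ij}\|$. Put $\xi_i:=\xi_i'/s_i$. Then $\xi$ vanishes at the leaders and $\max_i\|\xi_i\|\ge1$.

Take $ij\in\mathcal E$. If $s_i=s_j$, then $\|z_{ij}\wedge\xi_{ij}\|\le M/s^2$. Otherwise, use the identity

$$z_{ij}\wedge\xi_{ij}=z_i\wedge\xi_i+z_j\wedge\xi_j-(z_i\wedge\xi_j+z_j\wedge\xi_i).\tag{9}$$

In the primed version of (9), the left side has norm at most $M$. So do the first two terms on the right, since each is zero or belongs to a link of $\mathcal E'$ at $a$. The primed bracket therefore has norm at most $3M$.

The three unprimed terms on the right are the primed ones divided by $s_i^2$, $s_j^2$ and $s_is_j$, respectively. Thus $\|z_{ij}\wedge\xi_{ij}\|\le5M/s^2$ for every $ij\in\mathcal E$, and so $m(\mathcal E,z)\le5M/s^2$. ∎

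For $s\in[\delta,1]$, define $\phi_s(x):=s+(1-s)\min\{1,\max\{0,x/\eta\}\}$ and

$$\Phi_s(x,y):=\begin{cases}\phi_s(x)\,(x,y),&x\le L/2,\\[2pt](L,0)+\phi_s(L-x)\,(x-L,y),&x\ge L/2.\end{cases}\tag{10}$$

This map scales the half-space $x\le0$ by $s$ about leader 1, and the half-space $x\ge L$ by $s$ about leader 2. It fixes the slab $\eta\le x\le L-\eta$, and $\Phi_1$ is the identity.

**Definition 5 (Gathered configuration).** A configuration $z$ is *gathered* if

$$-2\eta\le x_i\le L+2\eta,\quad\|y_i\|\le2\eta\quad\text{for all }i,\qquad\Delta(z)\ge14\delta^4,\qquad H(z)\ge300\delta^4.$$

**Lemma 5 (Retraction).** *Let $(\mathcal E,z)$ be flat. There is $\mathcal E^+\supseteq\mathcal E$ such that $(\mathcal E^+,\Phi_sz)$ is a certificate for every $s\in[\delta,1]$. Every configuration that is $\omega$-close to $\Phi_\delta z$ is gathered.*

*Proof.* Using the coordinates of $z$, define $\mathcal D_k:=\{ij:|x_{ij}|\le1-k\eta\}$. Then $\mathcal E\subseteq\mathcal D_{15}\subseteq\mathcal D_{14}\subseteq\mathcal D_{13}$. We take $\mathcal E^+:=\mathcal D_{13}$.

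*Rigidity.* First slide about leader 1 with the factors $\phi_s(x_i)$. Suppose a link $ij\in\mathcal E$ has unequal factors, with $x_i<x_j$. Then $x_i<\eta$ and $x_j>0$, so

$$|x_i|,|x_j|\le|x_{ij}|+\eta\le1-14\eta.$$

Lemma 4 therefore applies with the sets $\mathcal E\subseteq\mathcal D_{14}$.

Next, slide about leader 2 with the factors $\phi_s(L-x_i)$. By the same argument, a link of $\mathcal D_{14}$ with unequal factors satisfies $|x_i-L|,|x_j-L|\le1-13\eta$. Lemma 4 now applies with $\mathcal D_{14}\subseteq\mathcal D_{13}$.

Since $L\ge16\eta$, no agent is moved twice, and the result is $\Phi_sz$. Consequently,

$$m(\mathcal E^+,\Phi_sz)\ge\frac{s^4}{25}\,750\delta^4\ge30\delta^8\ge8\omega.$$

*Range.* Write $\Phi_s(x,y)=(X(x),\psi(x)y)$ and $z':=\Phi_sz$. The function $\psi$ takes values in $[s,1]$ and is $(1/\eta)$-Lipschitz. The slope of $X$ lies in $[s,1]$, except on two intervals of length $\eta$, where it lies in $[s,2]$. Thus $|x'_{ij}|\le|x_{ij}|+2\eta$ and $\|y'_{ij}\|\le2\eta$. The links of $\mathcal E^+$ therefore have length at most $1-9\eta$.

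*Separation.* We have $|x'_{ij}|\ge s|x_{ij}|$. Moreover,

$$y'_{ij}=\psi(x_j)y_{ij}+\big(\psi(x_j)-\psi(x_i)\big)y_i,$$

and $\|y_i\|\le\eta$, so $\|y'_{ij}\|\ge s\|y_{ij}\|-|x_{ij}|$. Combining these estimates gives

$$\|z_{ij}\|\le|x_{ij}|+\|y_{ij}\|\le3\|z'_{ij}\|/s^2.$$

Hence $\Delta(z')\ge15\delta^4$, and $(\mathcal E^+,z')$ is a certificate.

Finally, for $s=\delta$ we have $-\eta\le x'_i\le L+\eta$, $\|y_i'\|\le\eta$ and $H(z')\ge380\delta^4$. The last claim follows. ∎

### 4.3 Determination of the Rearrangement Reference

Let $\mathcal K$ denote the set of all pairs of agents. When all these links are present, one follower off the leaders' line is enough for rigidity.

**Lemma 6.** *If all distances in $z$ are at most one, then $m(\mathcal K,z)\ge(LH(z))^2/18$.*

*Proof.* For $\|a\|,\|a'\|\le1$ and any $\zeta\in\mathbb R^d$,

$$\|a\wedge a'\|\,\|\zeta\|\le\|a\wedge\zeta\|+\|a'\wedge\zeta\|.\tag{11}$$

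To see this for $\zeta\ne0$, split $a$ and $a'$ into parts parallel and orthogonal to $\zeta$, and write $a\wedge a'=a_\perp\wedge a'+a_\parallel\wedge a'_\perp$.

Put $S:=LH(z)\le1$. We may assume $S>0$. Choose $k$ with $\|y_k\|=H(z)$. Let $\xi$ be a test vector and $M:=\max_{ij}\|z_{ij}\wedge\xi_{ij}\|$. Since $\|z_{k1}\wedge z_{k2}\|=S$, inequality (11) gives $\|\xi_k\|\le2M/S$.

For any other follower $i$,

$$z_{i1}\wedge z_{i2}+z_{i2}\wedge z_{ik}+z_{ik}\wedge z_{i1}=z_{12}\wedge z_{1k}.$$

One term on the left thus has norm at least $S/3$. For each $j\in\{1,2,k\}$, we have $\|z_{ij}\wedge\xi_i\|\le M+\|\xi_j\|\le3M/S$. Applying (11) to that term gives $\|\xi_i\|\le18M/S^2$. Since $\max_i\|\xi_i\|=1$, it follows that $M\ge S^2/18$. ∎

Set $c:=L/(n\lceil L/\delta^4\rceil)$. Then $L\in nc\,\mathbb Z$ and $\delta^4/2\le nc\le\delta^4$. In particular, $c\ge\delta^5/(2\eta)\ge16\delta^5$. For a follower $i\in\{3,\dots,n\}$ at $(x_i,y_i)$, define

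$$\hat x_i:=\min\{x\in c(n\mathbb Z+i-2):x\ge x_i\},\qquad\hat y_i:=(i-2)\delta\,\frac{y_i}{\|y_i\|}.$$

If $y_i=0$, any unit vector replaces $y_i/\|y_i\|$.

Given a non-exceptional pair $z,z'$ of gathered configurations, follower $i$ traverses the seven segments

$$\begin{aligned}(x_i,y_i)&\to(\hat x_i,y_i)\to(\hat x_i,\hat y_i)\to(\hat x_i',\hat y_i)\to(\hat x_i',\tilde y_i)\\&\to(\hat x_i',\hat y_i')\to(\hat x_i',y_i')\to(x_i',y_i').\end{aligned}\tag{12}$$

All followers traverse corresponding segments simultaneously, each at constant speed. The intermediate values $\tilde y_i$ are chosen as follows.

- If $n\ge4$, take $\tilde y_3:=\hat y_3'$ and $\tilde y_i:=\hat y_i$ for $i\ge4$. Follower 3 thus changes side before the others.
- If $n=3$, take $\tilde y_3$ of norm $\delta$ with nonnegative inner products with $\hat y_3$ and $\hat y_3'$. Their bisector works unless they are opposite. In that case $d\ge3$, since the pair is not exceptional, and an orthogonal vector works.

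The path of follower $i$ depends only on its index, its two endpoints and the shared constants.

**Lemma 7 (Rearrangement).** *For every configuration $r$ on the path (12), the pair $(\mathcal K,r)$ is a certificate. Each segment has length less than one.*

*Proof.* *Range.* All agents remain in the convex set $\{-2\eta\le x\le L+3\eta,\ \|y\|\le2\eta\}$. Its diameter is at most $L+9\eta\le1-7\eta$.

*Separation.* On segments 1 and 7, relative positions differ from those of a gathered configuration by at most $\delta^4$. Hence $\Delta(r)\ge13\delta^4$. On segments 2, 4, 5 and 6, the first coordinates of all agents are distinct multiples of $c$, so $\Delta(r)\ge c$. On segment 3, the transverse norms are $(i-2)\delta$ for the followers and zero for the leaders, so $\Delta(r)\ge\delta$. In each case $\Delta(r)\ge16\delta^5$.

*Rigidity.* We claim that $H(r)\ge300\delta^4$ throughout. Segments 1 and 7 do not change the height. On segments 2 and 6, the highest follower of the gathered endpoint moves along a transverse ray, between a norm of at least $300\delta^4$ and a norm of at least $\delta$. On segment 3, $H(r)\ge\delta$.

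If $n\ge4$, follower 4 rests at transverse norm $2\delta$ during segment 4, and follower 3 rests at norm $\delta$ during segment 5. If $n=3$, the choice of $\tilde y_3$ gives $H(r)\ge\delta/\sqrt2$ on both segments. Since $\delta/\sqrt2>300\delta^4$, the claim holds. Lemma 6 now gives

$$m(\mathcal K,r)\ge(48\delta\cdot300\delta^4)^2/18\ge8\omega.\qquad∎$$

**Theorem 3.** *Under Assumption 1, $\mathcal R$ is path connected if $(d,n)\ne(2,3)$. If $(d,n)=(2,3)$, it has exactly two path components, distinguished by the sign of $y_3$.*

*Proof.* Take a non-exceptional pair in $\mathcal R$, and choose $\varepsilon$ so that both configurations are $\varepsilon$-rigid. Lemmas 3 and 5 join each of them to a gathered configuration, without changing the directions of the vectors $y_i$. Lemma 7 joins the two gathered configurations. By Lemma 2, all these paths lie in $\mathcal R$.

If $(d,n)=(2,3)$, both signs of $y_3$ occur in $\mathcal R$. The value $y_3=0$ is excluded by Lemma 1(a) and (c). ∎

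### 4.4 Controller Design

Fix $T>0$. Put $\tau:=T/5$ and $\vartheta(t):=1-(1-\delta)t/\tau$. We use four stages.

| Stage | Interval | Links $\mathcal M$ | Reference $r(t)$ |
|---|---|---|---|
| 1 | $[0,\tau)$ | $\mathcal E_\varepsilon(z(0))$ | $A_{\vartheta(t)}z(0)$ |
| 2 | $[\tau,2\tau)$ | $\mathcal E_\varepsilon(z(0))$ | $\Phi_{\vartheta(t-\tau)}z(\tau)$ |
| 3 | $[2\tau,3\tau)$ | $\{1i:i\in\mathcal V_F\}$ | (12) from $z(2\tau)$ to $\Phi_\delta A_\delta z^*$, with time $\tau/7$ per segment |
| 4 | $[3\tau,\infty)$ | $\mathcal E_\varepsilon(z^*)$ | (13) |

The last reference is

$$r(t):=\begin{cases}\Phi_{\vartheta(4\tau-t)}A_\delta z^*,&3\tau\le t\le4\tau,\\A_{\vartheta(5\tau-t)}z^*,&4\tau\le t\le5\tau,\\z^*,&t\ge5\tau.\end{cases}\tag{13}$$

The quantities in (5) are reinitialized at the start of each stage. We can now state the main result.

**Theorem 4.** *Consider the system (1) under Assumptions 1 and 2. Let $z(0)$ and $z^*$ be $\varepsilon$-rigid, and let $\delta=\varepsilon/(16n)$.*

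*If the pair $z(0),z^*$ is exceptional, no controller solves Problem 1. Otherwise, fix any $T>0$ and let each follower apply the single-constraint QP (3), with (5), (6) and the four stages above. For all initial velocities and all admissible disturbances, the following statements hold.*

1. *The controller uses only the information in Assumption 2, and the QP is always feasible. The solution is unique, exists for all $t\ge0$ and has bounded inputs.*
2. *For all $t\ge0$,*
$$\mu_{\min}\big(\mathcal B_{ff}(\mathcal E(z(t)),z(t))\big)\ge\delta^{21},\qquad\Delta(z(t))\ge\delta^5.$$
*No link of $\mathcal E_\varepsilon(z(0))\cap\mathcal E_\varepsilon(z^*)$ is ever lost.*
3. *For $t\ge T$, $\|z(t)-z^*\|\le\delta^{10}$. The position, velocity and bearing errors tend to zero exponentially.*
4. *There is a constant $C$, depending only on $n$ and $\varepsilon$, such that if $\|v_i(0)-v_l\|\le1/T$ for every follower, then at all times*
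$$\|v_i-v_l\|\le\frac CT,\qquad\|u_i\|\le\|h_i(v_i)^{-1}\|\Big(\|f_i(v_i)\|+\bar w+\frac C{T^2}\Big).$$

*In particular, Problem 1 is solvable if and only if the pair $z(0),z^*$ is not exceptional.*

*Proof.* For an exceptional pair, convergence forces $y_3(t)=0$ at some finite time, and rigidity then fails. Assume that the pair is not exceptional. We first study the closed loop with the measurements on $\mathcal M$ regarded as available, and show that these links stay in range.

*Stage 1.* We have $e(0)=0$ and $\|\dot r_i\|\le\|y_i(0)\|/\tau\le n/\tau$. Theorem 2 gives $\|e\|\le\omega/2$. By Lemma 3, $(\mathcal M,r(t))$ is a certificate and $(\mathcal M,z(\tau))$ is flat.

*Stage 2.* The error restarts at zero. By (10) and flatness, $\|\dot r_i\|\le(n+\eta)/\tau$. Theorem 2 again gives $\|e\|\le\omega/2$. By Lemma 5, $r(t)$ has a certificate whose links contain $\mathcal M$, and $z(2\tau)$ is gathered.

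*Stage 3.* The endpoint $\Phi_\delta A_\delta z^*$ is gathered by Lemmas 3 and 5. By Lemma 2, $z(t)$ is rigid up to time $2\tau$. So if $(d,n)=(2,3)$, the sign of $y_3$ has not changed, and in all cases the two endpoints form a non-exceptional pair. Lemma 7 shows that $(\mathcal K,r(t))$ is a certificate and that $\|\dot r_i\|\le7/\tau\le3n/\tau$. The error restarts at zero, so $\|e\|\le\omega/2$.

*Stage 4.* The reference is continuous at $3\tau$, so $\|e(3\tau)\|\le\omega/2$. Its speed is bounded as in stages 1 and 2. Theorem 2 gives $\|e\|\le\omega$. Lemmas 3 and 5, applied to $z^*$, provide certificates whose links contain $\mathcal M$.

At every time, $z(t)$ is thus $\omega$-close to a reference with a certificate whose links contain $\mathcal M$. By Lemma 2, these links are sensed and the bounds in statement 2 hold. The links of $\mathcal E_\varepsilon(z(0))$ belong to the certificates in stages 1–3. Those of $\mathcal E_\varepsilon(z^*)$ belong to them in stages 3 and 4. This proves statement 2. Statement 3 follows from Theorem 2, because $r=z^*$ for $t\ge T$ and bearings are smooth near $z^*$.

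*Local implementation.* Follower $i$ knows $\mathcal M_i$ in each stage. It remains to check that it can compute $r_{ij}$ for $j\in\mathcal M_i$.

- In stage 1, $r_{ij}=A_{\vartheta(t)}z_{ij}(0)$.
- In stage 2, a follower that senses a leader at time $\tau$ knows $z_i(\tau)$ and $z_j(\tau)$, and evaluates (10). Suppose it senses no leader. Flatness then implies $x_i(\tau)<-1+2\eta$ or $x_i(\tau)>L+1-2\eta$. Since $|x_{ij}(\tau)|\le1-15\eta$, agents $i$ and $j$ both lie in $x<0$ or both lie in $x>L$. In either case, $r_{ij}=\vartheta(t-\tau)z_{ij}(\tau)$.
- In stage 3, the follower senses leader 1. It therefore knows both endpoints of its path (12), and $r_{i1}=-r_i$.
- In stage 4, $r_{ij}$ depends only on the known points $z_i^*$ and $z_j^*$.

Together with Theorems 1 and 2, this proves statement 1.

*Input bound.* The implied constants below depend only on $n$ and $\varepsilon$. In each stage, (5) and $\|e\|\le\omega$ give

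$$\|v_i-v_l-\sigma_i\|\le2n\kappa\omega=24n^5/\tau.$$

Suppose $\|v_i-v_l\|=O(1/T)$ at the start of a stage. Then $\rho_{i0}=O(1/T)$, and so $\|v_i-v_l\|=O(1/T)$ throughout that stage. By induction, this holds in all four stages. It follows that

$$\gamma_i\rho_{i0}=\frac{4n\rho_{i0}^2}{\omega}=O(T^{-2}),\qquad\kappa\sum_{j\in\mathcal M_i}\|v_{ij}-\dot r_{ij}\|=O(T^{-2}).$$

Statement 4 now follows from (4) and (6). ∎

**Remark 1 (Input limits).** Suppose the followers start with velocity $v_l$. By statement 4, any input limit greater than $\|h_i(v_l)^{-1}\|(\|f_i(v_l)\|+\bar w)$ is respected when $T$ is large enough.

## 5 Results & Discussions

We examine three cases analytically and then treat larger sets of leaders.

*Case (i): Mirrored formations.* Let $d=2$ and let Assumption 1 hold. Assign two earlier agents $j_1,j_2$ to each follower $i$, as in [6]. As long as $i$ is not collinear with them, the sign of $\det[z_{ij_1},z_{ij_2}]$ is constant.

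All $2^{n-2}$ sign patterns occur in $\mathcal R$. To realize one, place the followers successively in the open disc whose diameter is the leader segment, each on the chosen side of its reference line. A controller that keeps these references non-collinear cannot reach a target with a different pattern. In particular, it cannot reach the reflection of the initial configuration in the leaders' line. For $n\ge4$, Theorem 4 covers every pattern.

*Case (ii): No reference assignment.* Place points $c_0,\dots,c_N$ in order around a circle, with consecutive distances $0.45$ and $\|c_N-c_0\|=D$. For large $N$, the radius is large and nearby points are almost collinear. Each $c_k$ with $k\ge2$ has non-parallel links to $c_{k-1}$ and $c_{k-2}$. The framework is therefore infinitesimally bearing rigid, meaning that the kernel of (2) consists of translations and scalings.

Take $D=0.9$, with leaders $c_0$ and $c_N$. The configuration is rigid, and Theorem 4 applies. However, the only followers in range of $c_0$ are $c_1,c_2$, and the only ones in range of $c_N$ are $c_{N-1},c_{N-2}$. No follower senses both leaders, so no follower can come first in a two-reference ordering. The assignment asserted in [6, Lemma 2] is thus an additional restriction on the initial graph.

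*Case (iii): An obstruction with many leaders.* In the same construction, placed in any $\mathbb R^d$, take $D=1.9$ and make all the $c_k$ leaders. Put one follower in the lens of points in range of both $c_0$ and $c_N$, off the line through them. This configuration is rigid.

The closed lens lies within $\sqrt{1-0.95^2}<0.32$ of the midpoint of $c_0c_N$. For large $N$, every other leader is more than $1.35$ from that midpoint. On the boundary of the lens, the follower therefore has at most one neighbor, and rigidity fails. No controller can take it rigidly to a rigid target near $c_1$.

Theorem 3 thus does not extend to arbitrary leader sets, even when the leader subgraph is rigid. Two extensions do hold.

**Corollary 1 (Cooperating leaders).** *Suppose there are at least three leaders, their sensing subgraph is infinitesimally bearing rigid, and $z(0),z^*\in\mathcal R$. Let two adjacent leaders keep the velocity $v_l$. Suppose all other agents, including the remaining leaders, obey (1) and Assumption 2 and run the follower controller. Then statements 1–4 of Theorem 4 hold for all sufficiently small $\varepsilon$.*

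*Proof.* At $z(0)$ or $z^*$, let $\xi$ be a null vector of (2) that vanishes at the two chosen leaders. On the leader subgraph, $\xi$ is a translation plus a scaling and vanishes at two distinct points. It therefore vanishes at every leader. Since $\mathcal B_{ff}\succ0$, it vanishes everywhere.

Both configurations are thus rigid relative to the two chosen leaders. As $n\ge4$, Theorem 4 applies. The original follower block is a principal submatrix of the new one and inherits its eigenvalue bound. ∎

**Corollary 2 (Prescribed leaders).** *For any set of leaders moving with velocity $v_l$, Problem 1 is solvable if and only if $z(0)$ and $z^*$ lie in the same path component of $\mathcal R$. In that case, it is solved by (3), (5) and (6), with finitely many stages planned offline.*

*Proof.* A solution is a path in $\mathcal R$ that eventually enters a ball about $z^*$ contained in $\mathcal R$. This proves necessity.

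Conversely, since $\mathcal R$ is open, the two configurations are joined by a polygonal path in $\mathcal R$. The links sensed at any point of this path persist nearby and connect every follower to a leader. By compactness, the path splits into $J$ closed arcs, on each of which one such link set stays in range.

Choose $\omega$ so small that the $J\omega$-neighborhood of each arc lies in $\mathcal R$ and keeps that link set in range. Traverse the arcs as stages, at speed at most $3n/\tau$, and hold the last reference at $z^*$. Theorem 2 gives $\|e\|\le J\omega/2$ and convergence. ∎

*Comparison with existing works.* For two leaders, Theorem 4 extends [6, Theorem 3] to every dimension, every rigid initial graph and every solvable side pattern. The initial and target graphs may differ. It needs neither the assumption that the velocity is never anti-aligned with the target direction nor the assumed bound on Lyapunov jumps. It also adds collision avoidance, disturbance rejection, explicit margins and input bounds. In exchange, the followers need a common clock, their target positions and the bound $\varepsilon$.

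Unlike [3, 4, 5], Theorem 4 guarantees convergence to a prescribed target and uses no communication. Unlike [8], it does not depend on a run-time feasibility check or a local convergence region. Unlike [9], it maintains rigidity from the initial time, accounts for the sensing range, and proves the absence of collisions. Those works address settings that ours does not: [8] starts from non-rigid graphs and treats robots of positive size, and [9] uses bearing-only sensing with an unknown time-varying leader velocity.

Our constants are worst-case bounds and are too conservative for direct tuning. The maneuver also gathers the team even when a shorter rigid route exists.

## 6 Conclusion

For two adjacent constant-velocity leaders, formation tracking with rigidity maintenance is solvable between any two rigid configurations, apart from one three-agent planar obstruction. A single CBF constraint per follower achieves this without message exchange and with polynomial rigidity and separation margins. Open problems include robots of prescribed positive size, bearing-only sensing, and a description of the components of $\mathcal R$ for general leader sets.
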